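# Near-Optimal Transductive Conformal Inference for Full Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box algorithm ranks $N=n+m$ items, and the true relative order of $n$ of them is known. Fermanian, Humbert and Blanchard built distribution-free prediction sets for the ranks of the other $m$. When $m\ge n$, their sets pay a price of order $N/\sqrt n$ ranks for the unobserved calibration scores. We give a randomized method with the same finite-sample coverage, under the same assumption and for any score, together with a matching upper bound on coverage. For the residual score and regular rank errors, the price falls to $O(N\log^2 n/n+N^{1/4}\log N)$. Every valid method has expected size at least of order $N/n$, so this is optimal up to $\log^2 n$ when $N\ge n^{4/3}$. We also show that a recently proposed imputation method does not have its stated coverage.

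## 1 Introduction

A ranking algorithm is often checked on a small sample of items, sorted by an expert or by a more expensive model, and then applied to a much larger collection. One would like to know how far each predicted rank may be from the truth.

Formally, there are $N=n+m$ items with unknown ranks $R_1,\dots,R_N$. We observe the features of all items and the relative order of the first $n$, the calibration items. For each test item $j>n$ we want a small set $\widehat{\mathcal C}_j$ such that
$$\mathbb P\big(R_j\in\widehat{\mathcal C}_j\big)\ge 1-\alpha. \tag{1}$$
Conformal prediction (CP) would solve this problem if $R_1,\dots,R_n$ were known. The relative order determines them only up to about $\sqrt{mN/n}$ positions, which is of order $N/\sqrt n$ when $m\ge n$. Fermanian et al. (2025) obtain (1) by adding this uncertainty to the prediction sets. We show that most of this addition is unnecessary.

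**Contributions.**

- For any score, we construct sets that satisfy (1) and whose coverage is at most $1-\alpha+15/n$ once a few boundary ranks are removed (Theorem 3.2).
- For the residual score and regular errors, their expected radius exceeds the oracle radius by $O(N\log^2n/n+N^{1/4}\log N)$. This holds for accurate and inaccurate algorithms alike (Theorem 3.3).
- Every valid method has expected size at least $(1-\alpha)^2N/(2n)$, even when the oracle set is a singleton (Proposition 3.5).
- The earlier methods have radius at least of order $\sqrt{mN/n}$ even for a perfect algorithm, and the more recent one can have coverage close to $1-2\alpha$ (Section 5).

The main construction has large constants. Proposition 4.2 gives a simpler improvement for accurate algorithms at ordinary sample sizes.

## 2 Background

### 2.1 Split conformal prediction and envelopes

Let $s_i(r)$ be a score measuring how implausible rank $r$ is for item $i$. Split CP (Vovk et al., 2005) returns $\{r:s_j(r)\le t\}$, where $t$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $s_1(R_1),\dots,s_n(R_n)$. Without ties, its coverage lies between $1-\alpha$ and $1-\alpha+1/(n+1)$. Here these scores are unobserved. The TCPR method replaces them by upper bounds.

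**Theorem 2.1** (Fermanian et al., 2025). *Let $(X_i,R_i)_{i\le N}$ be exchangeable and $\delta<\alpha$. Suppose that an observable envelope satisfies $\mathbb P(\forall i\le n:R_i\in[R_i^-,R_i^+])\ge1-\delta$. Let $S_i$ be the maximum of $s_i$ on $[R_i^-,R_i^+]$ and $k=\lceil(1-\alpha+\delta)(n+1)\rceil$. Then $\{r:s_j(r)\le S_{(k)}\}$ satisfies (1).*

The envelopes proposed in that paper depend on the data only through the relative ranks.

### 2.2 Related work in ranking

The closest later work is Liao et al. (2026). They impute each $R_i$ from its negative hypergeometric law given its relative rank, and state that the resulting methods, DCR and MDCR, satisfy (1) under exchangeability. Proposition 5.2 is a counterexample to this statement.

Lee and Ren (2026) use wrongly ordered calibration pairs to certify comparisons between test items. They obtain simultaneous intervals for ranks within the test set, and a hardness result for family-wise error control. Liao et al. (2027) study top-$k$ selection and show that their uncorrected rule can fail to control the false discovery rate. Neither paper addresses (1).

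Several of our ingredients are borrowed:

- The worst-case scores of our pilot step are those of Fermanian et al. (2025).
- Using predictions as a control variate is the idea behind prediction-powered inference (Angelopoulos et al., 2023).
- Our kernel combines deconvolution kernels (Stefanski and Carroll, 1990) with the Poisson estimator (Beskos et al., 2006). For CP under a known label-noise model, see Sesia et al. (2023).
- The last step is the two-coin algorithm, or Bernoulli race (Gonçalves et al., 2017; Dughmi et al., 2017).

## 3 Near-exact prediction sets for ranking algorithms

**Notation:** $[N]=\{1,\dots,N\}$, $\varphi_h$ is the density of $\mathcal N(0,h^2)$, and $\partial$ denotes differentiation.

### 3.1 Setting

Item $i$ has features $X_i$. We observe $(X_i)_{i\le N}$ and the ranks $(R_i^c)_{i\le n}$ of the calibration items among themselves. We keep the assumption of Theorem 2.1 throughout.

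**Assumption 3.1.** $(R_i)_{i\le N}$ is a permutation of $[N]$, and $(X_i,R_i)_{i\le N}$ is exchangeable.

The algorithm's output for item $i$ and the score $s_i:[N]\to\mathbb R$ depend on $X_i$ and on the multiset of all features. Sorting the outputs, with ties broken at random, gives a permutation $\widehat R$ of predicted ranks. The *residual score* is $s_i(z)=|z-\widehat R_i|$ for $z\in\mathbb R$. Any other score is extended to $\mathbb R$ by rounding $z$ to the nearest element of $[N]$.

The *population* $\mathcal P$ is the list of pairs $(s_i,\widehat R_i)$ sorted by true rank. Given $\mathcal P$, the permutation $R$ is uniform. Let $F$ be the empirical distribution function (cdf) of the $N$ true scores $s_i(R_i)$, and let $Q$ be its quantile function. The *oracle threshold* is $t^*=Q(1-\alpha)$.

The rank error of an item is determined by the items with which it is wrongly ordered:
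$$a_i=\#\{l:R_l<R_i,\ \widehat R_l>\widehat R_i\},\qquad b_i=\#\{l:R_l>R_i,\ \widehat R_l<\widehat R_i\},$$
$$D_i:=R_i-\widehat R_i=a_i-b_i. \tag{2}$$
For two calibration items $i,l$, we observe whether $l$ is counted in $a_i$ or in $b_i$. Put $d_i=a_i+b_i$ and $d=\max_i d_i$. A wrongly ordered pair satisfies $|R_i-R_l|\le|D_i-D_l|$, so $d\le4\max_i|D_i|$.

### 3.2 Methodology and main results

The coverage of a set translated by a small Gaussian amount can be estimated almost without bias. We find two thresholds whose coverages lie on either side of the target, and use such estimates to choose between them with the right odds.

Let $n\ge100$ and $7/n<\alpha<1$. Set
$$q=1-\alpha+\tfrac7n,\quad K=\lceil\log_2n\rceil,\quad n_0=\lfloor \tfrac n2\rfloor,\quad n_1=\lfloor \tfrac n{8K}\rfloor,\quad \ell=4\log n,$$
$$\lambda=\frac{n_1}N,\qquad w=\frac\ell\lambda\asymp\frac{N\log^2n}{n},\qquad\gamma=2\sqrt{\frac{\ell}{n_1}}\asymp\frac{\log n}{\sqrt n}.$$

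**Step 1 (pilot).** The pilot consists of items $1,\dots,n_0$. For $i\le n_0$, compute the counts $a_i,b_i$ within the pilot and multiply them by $(N-1)/(n_0-1)$ to get $\tilde a_i,\tilde b_i$. Put
$$\tilde R_i=\widehat R_i+\tilde a_i-\tilde b_i,\qquad \sqrt H=\max_{i\le n_0}\sqrt{\tilde a_i+\tilde b_i}+2\sqrt w,\qquad h=\sqrt{2H/\lambda},\qquad\varepsilon=3\sqrt{wH}.$$
Let $S_i^+$ and $S_i^-$ be the maximum and minimum of $s_i$ on $[\tilde R_i-3\varepsilon,\tilde R_i+3\varepsilon]$. Let $\underline F$ and $\overline F$ be the empirical cdfs of the $S_i^+$ and of the $S_i^-$, respectively. Define
$$M=(\underline F+\overline F)/2,\qquad G=\overline F-\underline F+2\gamma,$$
with $M(-\infty)=0$, $M(+\infty)=1$ and $G(\pm\infty)=0$. With $\mathcal T=\{S_i^\pm:i\le n_0\}\cup\{\pm\infty\}$, let
$$t_1=\max\{t\in\mathcal T:M(t)+3G(t)\le q\},\qquad t_2=\min\{t\in\mathcal T:M(t)-3G(t)\ge q\}.$$
Since $M(t_1)<q<M(t_2)$, we have $t_1<t_2$.

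**Step 2 (coverage estimates).** Independently for each round $k\le K$, draw $n_1$ *anchors* uniformly with replacement from the labels $n_0+1,\dots,N-1$. Also give each label $1,\dots,N-1$ an independent Poisson$(\lambda)$ weight.

Labels up to $n_0$ denote the pilot items. A label above $n_0$ is *used* if, in some round, it is an anchor or has positive weight. Assign the used labels, in increasing order, to items $n_0+1,n_0+2,\dots$ If more than $n-n_0$ labels are used (*overflow*), set $\hat t=+\infty$ and go to (4).

For an anchor $i$ of round $k$, let $A$ and $B$ be the total weights in that round of the items counted in $a_i$ and in $b_i$. Define
$$\mathsf k_{A,B}=(1-\partial/\lambda)^A(1+\partial/\lambda)^B\varphi_h,\qquad \psi(t)=\int\mathbf 1\{s_i(\widehat R_i+z)\le t\}\,\mathsf k_{A,B}(z)\,dz, \tag{3}$$
and clip $\psi(t)$ to $[-\frac12,\frac32]$. Let $\widehat F_k(t)$ be the average of $\psi(t)$ over the anchors of round $k$, projected onto $[M(t)-G(t),M(t)+G(t)]$.

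**Step 3 (race).** Let $c=M(t_2)-M(t_1)+G(t_1)+G(t_2)$. For $k=1,\dots,K$:

- with probability $(q-\widehat F_k(t_1))/c$, stop and set $\hat t=t_2$;
- with probability $(\widehat F_k(t_2)-q)/c$, stop and set $\hat t=t_1$;
- otherwise continue.

By the choice of $t_1,t_2$, these two probabilities are nonnegative and their sum lies in $[\frac12,1]$. If no round stops, set $\hat t=t_2$.

Finally, draw an independent $\xi\sim\mathcal N(0,1)$ and return
$$\widehat{\mathcal C}_j=\big\{r\in[N]:s_j(r+e+h\xi)\le\hat t\ \text{ for some }e\in\{-1,0,1\}\big\}. \tag{4}$$
Let $\widehat{\mathcal C}_j^\circ$ be the same set with "for all" in place of "for some". For the residual score, the two sets differ by at most four ranks.

**Theorem 3.2.** *Under Assumption 3.1, for every score, every $m\ge1$ and every $j>n$,*
$$\mathbb P\big(R_j\in\widehat{\mathcal C}_j\mid\mathcal P\big)\ge1-\alpha,\qquad \mathbb P\big(R_j\in\widehat{\mathcal C}^\circ_j\mid\mathcal P\big)\le1-\alpha+\frac{15}n. \tag{5}$$
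*Let $\omega(x)=\max_i\sup_{|z-z'|\le x}|s_i(z)-s_i(z')|$. If $9\gamma\le\alpha$, then with conditional probability at least $1-1/n$,*
$$\hat t\le Q(1-\alpha+9\gamma)+2\log n\cdot\omega\big(18\sqrt{wd}+54w\big). \tag{6}$$

The bound (6) needs no regularity and improves with the accuracy of the algorithm through $d$. Under regularity, its first-order terms disappear in expectation.

For the residual score, define the *radius* $\widehat T=\min(\max(\hat t,0),N)$, so that $|\widehat{\mathcal C}_j|\le2\widehat T+3$. For $0<\rho\le N$, $\kappa\ge1$ and $\nu\ge0$, call the population *$(\rho,\kappa,\nu)$-regular* if
$$\max_i|D_i|\le\kappa\rho\quad\text{and}\quad|F(t^*+\rho x)-(1-\alpha)-x|\le\kappa x^2+\nu/\rho\ \text{ for all }x\in\mathbb R. \tag{7}$$
Here $\rho$ is the scale of the errors and $\nu$ is the roughness of $F$, both measured in ranks. The method uses none of these parameters.

**Theorem 3.3.** *Use the residual score and let $r_{n,m}=N\log^2n/n+N^{1/4}\log N$.*

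*(a) For a $(\rho,\kappa,\nu)$-regular population,*
$$\mathbb E[\widehat T\mid\mathcal P]\le t^*+C(r_{n,m}+\nu),$$
*where $C$ depends only on $\alpha$ and $\kappa$.*

*(b) Let $(X_i,Y_i)$ be i.i.d., let $R$ rank the $Y_i$, and let $\widehat R$ rank the values $\mathcal A(X_i)$ of a fixed function. Suppose that $(Y,\mathcal A(X))$ has continuous marginals and that its copula $(U,V)$ has a Lipschitz density on $[0,1]^2$. Suppose that $|U-V|$ has positive density at its $(1-\alpha)$-quantile $z^*$. Then*
$$\mathbb E\,\widehat T\le Nz^*+Cr_{n,m},$$
*where $C$ depends only on $\alpha$ and the copula.*

**Example 3.4** (reversed blocks). Let $\rho$ divide $N$, and let the algorithm reverse each consecutive block of $\rho$ items. The errors are uniform on $\{1-\rho,3-\rho,\dots,\rho-1\}$. Hence $F$ is within $1/\rho$ of the uniform cdf on $[0,\rho]$, and $|t^*-(1-\alpha)\rho|\le1$. So (7) holds with $\kappa=1/\min(\alpha,1-\alpha)$ and $\nu=2$. The case $\rho=1$ is a perfect algorithm, with $t^*=0$.

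**Proposition 3.5.** *Suppose that a method, possibly randomized, satisfies (1) for all laws obeying Assumption 3.1. Then, for each such law,*
$$\mathbb E|\widehat{\mathcal C}_j|\ge(1-\alpha)^2N/(2n).$$

When $N\ge n^{4/3}$, we have $r_{n,m}=O(N\log^2n/n)$. In this range, consider the regular populations with $\kappa,\nu$ as in Example 3.4 and arbitrary $\rho$. The best worst-case excess of expected size over $2t^*$ on this class therefore lies between $N/n$ and $N\log^2n/n$, up to constants.

## 4 Rank of the calibration points

### 4.1 Unbiased kernel

By (2), the next result says that the kernel (3) estimates without bias a Gaussian density centred at the unobserved rank error.

**Proposition 4.1.** *Let $h^2=2H/\lambda$. The kernel $\mathsf k_{A,B}$ has integral $1$, and:*

*(i) If $A+B\le\lambda H$, then $|\mathsf k_{A,B}(z)|\le\sqrt3\,\varphi_\sigma(z-(A-B)/\lambda)$ for all $z$, with some $\sigma^2\le3h^2/2$.*

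*(ii) If $A,B$ are independent Poisson variables with means $\lambda a,\lambda b$ and $a+b\le H$, then $\mathbb E\,\mathsf k_{A,B}(z)=\varphi_h(z-a+b)$ and $\mathbb E\|\mathsf k_{A,B}\|_1^2\le3$.*

### 4.2 Pointwise envelope

Identity (2) can also be used directly in Theorem 2.1, and the envelope then need not be simultaneous. The argument is in the spirit of the nested method of Lei and Candès (2021). Let $a_i^c,b_i^c$ be the counts within the calibration set, and put
$$\chi^\pm(x)=\tfrac{N-1}n\Big(\sqrt x\pm\sqrt{\log(4/\delta)}\Big)_+^2 .$$

**Proposition 4.2.** *For all $n,m\ge1$, the conclusion of Theorem 2.1 holds with*
$$R_i^-=\widehat R_i+\chi^-(a_i^c)-\chi^+(b_i^c+1),\qquad R_i^+=\widehat R_i+\chi^+(a_i^c+1)-\chi^-(b_i^c).$$

For a perfect algorithm and the residual score, the radius is $\chi^+(1)$. This matches Proposition 3.5 up to a constant depending on $\alpha$ and $\delta$. With $n=2000$, $m=8000$ and $\delta=0.02$ it is below $55$. The Kolmogorov approximation gives the linear envelope of TCPR a half-width of about $300$.

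## 5 Comparison with earlier methods

Let $\mu_r$ be the law of the $r$-th smallest element of a uniform $n$-subset of $[N]$. Given the data, draw $R_i^*\sim\mu_{R_i^c}$ independently, and let $k'=\lceil(1-\alpha)(n+1)\rceil$. The MDCR threshold is the $k'$-th smallest of the $s_i(R_i^*)$. The DCR threshold is the smallest $t$ such that
$$F_{\rm mix}(t):=\frac1n\sum_{i\le n}\mathbb P\big(s_i(R_i^*)\le t\mid\text{data}\big)\ge\frac{k'}{n+1}.$$

**Proposition 5.1.** *Use the residual score.*

*(a) Let $n\ge2$. Let $t$ be the threshold of DCR, or of TCPR with an envelope that is a fixed function of $R_i^c$. Then $2t+1\ge c_\alpha\sqrt{mN/n}$ for all data, where $c_\alpha>0$ depends only on $\alpha$.*

*(b) Let $m\ge n$ with $n$ large. Consider TCPR with the untruncated linear envelope $(N+1)R_i^c/n\pm W$ and $\delta\le0.1$. In Example 3.4, for every $\rho$, we have $\mathbb E S_{(k)}\ge t^*+\frac13\sqrt{mN/n}-2$.*

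Thus neither method attains the rate of Theorem 3.3(a).

There is also a problem of validity. The law $\mu_{R_i^c}$ is that of $R_i$ given $R_i^c$ alone, whereas the score also depends on the features.

**Proposition 5.2.** *Let $\alpha<\beta<2\alpha\le1$. There are i.i.d. data and algorithms $\mathcal A$ with values in $[N]$ such that, with the score $|r-\mathcal A(X_i)|$ and $N=n^2\to\infty$, the coverage of both DCR and MDCR tends to $1-\beta$.*

## 6 Conclusion

For regular errors and large test sets, observing only relative ranks costs about $N/n$ positions in the worst case, and this rate is compatible with finite-sample validity.

The main method is a rate result and has several limitations. It is randomized, and we have run no experiments. Its constants are not optimized: at $\alpha=0.1$, the condition for (6) requires $n$ of order $10^9$. Without regularity, we do not claim that its sets are always smaller than those of TCPR. Open questions include removing the logarithms and the term $N^{1/4}$, and controlling the false coverage proportion with high probability.

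## References

- Angelopoulos, Bates, Fannjiang, Jordan and Zrnic (2023). Prediction-powered inference. *Science*.
- Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Bobkov, Marsiglietti and Melbourne (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.*
- Dughmi, Hartline, Kleinberg and Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Fermanian, Humbert and Blanchard (2025). Transductive conformal inference for full ranking. *NeurIPS*; arXiv:2501.11384.
- Gonçalves, Łatuszyński and Roberts (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.*
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
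- Lee and Ren (2026). Conformal ordering: distribution-free predictive inference for orders and ranks. arXiv:2610.40340.
- Lei and Candès (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*.
- Liao, Huang, Jia, Xi, Zeng and Wei (2026). Distribution-informed efficient conformal prediction for full ranking. arXiv:2601.23128.
- Liao, Huang, Hu, Zeng, Sun, Jia, Liao and Wei (2027). crBH: conformal top-$k$ selection with false discovery rate control. arXiv:2612.43268.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Sesia, Wang and Tong (2023). Adaptive conformal classification with noisy labels. arXiv:2309.05092.
- Stefanski and Carroll (1990). Deconvoluting kernel density estimators. *Statistics*.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

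# Appendix

## A Proofs

### A.1 Concentration tools

**(T1)** The expectation of a convex function of a sum of vectors sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963; van der Vaart and Wellner, 1996, Appendix A.1). Under either scheme, a frequency in $p$ draws exceeds its mean by $x$ with probability at most $e^{-2px^2}$. For $p$ i.i.d. draws, the empirical cdf is uniformly within $x$ of the cdf except with probability $2e^{-2px^2}$ (the DKW inequality; Massart, 1990).

**(T2)** If $Z$ is Poisson, binomial or hypergeometric with mean $\mu$, then each of the events $\pm(\sqrt Z-\sqrt\mu)>\sqrt x$ has probability at most $e^{-x}$.

Indeed, $\mathbb Ee^{\theta Z}\le\exp(\mu(e^\theta-1))$ in all three cases, using (T1) for the last. The Chernoff exponent satisfies $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$, because $\log\sqrt{\mu/z}\le\sqrt{\mu/z}-1$.

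**(T3)** Fix a nested family of subsets of the population, and let $\gamma_0=\sqrt{\ell/(2n_0)}$. Except with probability $n_0e^{-\ell}$, every member has pilot frequency at most its population frequency plus $\gamma_0$.

To see this, for each $k\in[n_0]$ apply (T1) to the largest member whose population frequency is below $k/n_0-\gamma_0$. On this event, since $n_0\le N/2$, the frequency of each member outside the pilot is at least its pilot frequency minus $2\gamma_0$.

### A.2 Proof of Proposition 4.1

The Fourier transform of the kernel is the entire function
$$\hat{\mathsf k}(\zeta)=\int e^{\mathrm i\zeta z}\mathsf k_{A,B}(z)\,dz=(1+\mathrm i\zeta/\lambda)^A(1-\mathrm i\zeta/\lambda)^Be^{-h^2\zeta^2/2}.$$
In particular $\hat{\mathsf k}(0)=1$. For $\zeta=x+\mathrm iy$, we have $|1\pm\mathrm i\zeta/\lambda|^2=1\mp2y/\lambda+|\zeta|^2/\lambda^2$. Put $\mu=(A-B)/\lambda$ and $v=(A+B)/\lambda^2$. The inequality $1+s\le e^s$ gives
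$$|\hat{\mathsf k}(\zeta)|\le\exp\big(-\mu y+(h^2+v)y^2/2-(h^2-v)x^2/2\big). \tag{8}$$
In case (i), $v\le h^2/2$. Shift the inversion integral $\frac1{2\pi}\int e^{-\mathrm i\zeta z}\hat{\mathsf k}(\zeta)\,dx$ to the line $y=-(z-\mu)/(h^2+v)$. This yields
$$|\mathsf k_{A,B}(z)|\le\sqrt{\frac{h^2+v}{h^2-v}}\ \varphi_{\sqrt{h^2+v}}(z-\mu), \tag{9}$$
which proves (i).

In case (ii), use $\mathbb E\,s^A=e^{\lambda a(s-1)}$ and its analogue for $B$. The $L^2(\mathbb P)$ norm of $\hat{\mathsf k}(\zeta)$ equals the right side of (8), now with $\mu=a-b$ and $v=(a+b)/\lambda\le h^2/2$. By Minkowski's inequality, (9) holds for the $L^2(\mathbb P)$ norm of $\mathsf k_{A,B}(z)$. A second application gives $\mathbb E\|\mathsf k_{A,B}\|_1^2\le3$. Finally, $\mathbb E\hat{\mathsf k}(x)=e^{\mathrm ix(a-b)-h^2x^2/2}$, and Fubini's theorem gives the mean. ∎

### A.3 Proof of Theorem 3.2

Condition on $\mathcal P$ and identify items with their true ranks.

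**The pilot event.** For a given $\varepsilon$, let $T_i^+$ and $T_i^-$ be the maximum and minimum of $s_i$ on $[R_i-2\varepsilon,R_i+2\varepsilon]$. Let $\mathcal E$ be the event on which both of the following hold.

1. For each pilot item, the square roots of $\tilde a_i$, $\tilde b_i$ and $\tilde a_i+\tilde b_i$ are within $\sqrt w$ of those of $a_i$, $b_i$ and $d_i$.
2. The conclusion of (T3) holds for the families $\{d_i\le t\}$, $\{s_i(R_i)\le t\}$ and $\{s_i(R_i)>t\}$, indexed by $t$. It also holds for $\{T_i^+\le t\}$ and $\{T_i^->t\}$, for each of the at most $n_0$ possible values of $\varepsilon$.

The pilot counts are hypergeometric, with sampling rate $(n_0-1)/(N-1)\ge\lambda$. Hence $\mathbb P(\mathcal E^c)\le(2n_0+9)n_0e^{-\ell}\le n^{-2}$.

Let $d^0=\max_{i\le n_0}d_i$, and call an item *typical* if $d_i\le d^0$. Let $\theta$ be the proportion of atypical items outside the pilot. By exchangeability, $\mathbb E\theta\le1/(n_0+1)\le2/n$. On $\mathcal E$, we have $\theta\le2\gamma_0$ and
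$$\sqrt{d^0}+\sqrt w\le\sqrt H\le\sqrt d+3\sqrt w,\qquad|\tilde R_i-R_i|\le2\sqrt{2wH}\le\varepsilon\le3\sqrt{wd}+9w. \tag{10}$$
In particular, $S_i^-\le T_i^-\le T_i^+\le S_i^+$ for pilot items.

**The law of the rounds.** Fix $j>n$ and let $\mathcal G=\sigma(\mathcal P,R_1,\dots,R_{n_0},R_j)$. The output of Step 1 is $\mathcal G$-measurable. Call the items other than the pilot and $j$ the *pool*.

Assign all labels above $n_0$ to the pool, used labels first, in increasing order of item index. Let $t^\circ$ be the threshold obtained with this assignment, ignoring overflow. Then $t^\circ\le\hat t$, with equality unless overflow occurs. At most $n/8$ anchors are drawn, and the total weight is Poisson with mean at most $n/8$. By (T2), overflow has probability at most $e^{-(\sqrt3-1)^2n/8}\le e^{-n/15}\le 1/(5n)$.

The assignment depends only on the auxiliary draws. Given $\mathcal G$ and these draws, the true ranks attached to the labels above $n_0$ form a uniform ordering of the ranks in the pool. This ordering is thus independent of the draws. Therefore, given $\mathcal G$, the rounds are i.i.d. In each round, the anchors are i.i.d. uniform on the pool and, independently, every item except $j$ has an independent Poisson$(\lambda)$ weight.

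In the next three paragraphs we condition on $\mathcal G$, assume $\mathcal E$, and fix $t\in\{t_1,t_2\}$.

**One typical anchor.** Let $a',b'$ be the counts $a_i,b_i$ with $j$ omitted. Then $\widehat R_i+a'-b'=R_i+e$ for some $e\in\{-1,0,1\}$, and $a'+b'\le d^0$. By (T2) and (10), $\mathbb P(A+B>\lambda H)\le e^{-\ell}$. When $A+B\le\lambda H$, the negative part of the kernel has mass at most $(\sqrt3-1)/2$, so clipping has no effect. Proposition 4.1(ii) and the Cauchy–Schwarz inequality give
$$\big|\mathbb E\psi(t)-\mathbb P_\xi\big(s_i(R_i+e+h\xi)\le t\big)\big|\le\sqrt3\,e^{-\ell/2}=\sqrt3/n^2. \tag{11}$$

Apply (T2) to $A$, $B$ and $A+B$. Except with probability $6e^{-\ell}$, we have $A+B\le\lambda H$ and
$$|\widehat R_i+(A-B)/\lambda-R_i|\le2\sqrt{2wH}+1\le\varepsilon,$$
where we used $\sqrt{wH}\ge2w\ge2\ell$. By Proposition 4.1(i), $|\mathsf k_{A,B}|$ then has mass at most $\sqrt3e^{-3\ell/2}\le e^{-\ell}$ on $\{z:|\widehat R_i+z-R_i|>2\varepsilon\}$. So $\psi(t)$ is within $e^{-\ell}$ of $1$ if $T_i^+\le t$, and within $e^{-\ell}$ of $0$ if $T_i^->t$.

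**The projection is rarely active.** It is never active for infinite $t$, so let $t$ be finite. Let $y_1$ be the proportion of anchors in a round that are typical with $T_i^+\le t$. Let $y_0$ be the proportion that are typical with $T_i^->t$. Removing $j$ changes a frequency outside the pilot by at most $2/n$. By (T3), the bound on $\theta$ and (T1), except with probability $2e^{-\ell}$,
$$y_1\ge\underline F(t)-\gamma',\qquad y_0\ge1-\overline F(t)-\gamma',\qquad\gamma'=4\gamma_0+\tfrac2n+\sqrt{\ell/(2n_1)}.$$
The remaining anchors have $\psi\in[-\frac12,\frac32]$. Outside the exceptional events, and up to an error $e^{-\ell}$, the average of $\psi$ therefore lies between $\frac32y_1+\frac12y_0-\frac12$ and $\frac32-\frac12y_1-\frac32y_0$. It is thus within $\overline F(t)-\underline F(t)+2\gamma'+e^{-\ell}$ of $M(t)$.

Since $n_0\ge16n_1$, we have $2\gamma'+e^{-\ell}\le2\gamma$. Hence the projection is active with probability at most $(6n_1+2)e^{-\ell}\le n^{-3}$. When active, it changes the average by at most $3/2$.

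**Bias of a round.** Let $p_i^+(t)$ be the probability over $\xi$ that $s_i(R_i+e+h\xi)\le t$ for some $e\in\{-1,0,1\}$. Define $p_i^-(t)$ likewise, with "for all". Let $F^\pm(t)$ be their averages over the items outside the pilot. These averages do not depend on which of those items is $j$.

Put $f_l=\mathbb E[\widehat F_1(t_l)\mid\mathcal G]$. Atypical anchors contribute a bias of at most $\frac32\theta$, and omitting $j$ from the anchors contributes at most $3/n$. Together with (11) and the previous paragraph, this gives
$$F^-(t_l)-\eta\le f_l\le F^+(t_l)+\eta,\qquad\eta=\tfrac32\theta+\tfrac3n+\tfrac2{n^2}. \tag{12}$$

**The race.** Given $\mathcal G$, each round that is reached selects $t_2$ with probability $(q-f_1)/c$ and $t_1$ with probability $(f_2-q)/c$. It stops with probability at least $1/2$. With $\pi=(q-f_1)/(f_2-f_1)$, it follows that
$$\pi\le\mathbb P(t^\circ=t_2\mid\mathcal G)\le\pi+2^{-K},\qquad\pi f_2+(1-\pi)f_1=q. \tag{13}$$
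Given the pilot, $R_j$ is uniform on the remaining ranks, and $\pi$ is a function of $R_j$. Let $\pi_-$ and $\pi_+$ be its smallest and largest values. Since $p_i^+(t_1)\le p_i^+(t_2)$, on $\mathcal E$ the coverage of $\widehat{\mathcal C}_j$ given the pilot is at least
$$\pi_-F^+(t_2)+(1-\pi_-)F^+(t_1)\ge q-\eta.$$
Here we used (12) and (13) at the value of $R_j$ attaining $\pi_-$. In the same way, using $\pi_+$, the coverage of $\widehat{\mathcal C}_j^\circ$ with threshold $t^\circ$ is at most $q+\eta+2^{-K}$.

Now $\mathbb E\eta\le6/n+2/n^2$ and $2^{-K}\le1/n$. Accounting for $\mathcal E^c$ and overflow, the two coverages are at least $q-6/n-3/n^2$ and at most $q+7.2/n+3/n^2$, respectively. This proves (5).

**The threshold.** Assume $\mathcal E$ and no overflow, which has probability at least $1-1/n$. Write $\omega_0=\omega(6\varepsilon)$ and $g=\underline F-q-6\gamma$. We have
$$\underline F(t)\ge F(t-\omega_0)-\gamma,\qquad \overline F(t)\le\underline F(t+\omega_0).$$
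Since $\gamma\ge60/\sqrt n\ge7/n$, the point $t'=Q(1-\alpha+9\gamma)+\omega_0$ satisfies $g(t')\ge\gamma$.

If $M(t)-3G(t)<q$, then $g(t)<3(g(t+\omega_0)-g(t))$, that is, $g(t+\omega_0)>\frac43g(t)$. As $g<1$, the inequality $M-3G\ge q$ must hold at $t'+i\omega_0$ for some integer $0\le i\le\log(1/\gamma)/\log(4/3)\le2\log n-1$. It then also holds at the largest point of $\mathcal T$ not exceeding this value. With (10), this proves (6). ∎

### A.4 Proof of Theorem 3.3

Constants $C$ may change from line to line. Since $\widehat T\le N$, we may assume that $n$ is large, and events of probability $O(1/n)$ contribute $O(N/n)$.

**Lemma A.1.** *Assume $\mathcal E$, and suppose that $|F(t_0+\rho x)-(1-\alpha)-x|\le\kappa x^2+\Delta$ for all $x$, where $\max(\gamma,4\varepsilon/\rho)\le\Delta\le1/(2500\kappa)$. Then $|t_l-t_0|\le46\Delta\rho$ for $l=1,2$.*

*Proof.* Each $S_i^\pm$ is within $4\varepsilon$ of $|D_i|$. Hence
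$$F(t-4\varepsilon)-\gamma\le\underline F(t)\le\overline F(t)\le F(t+4\varepsilon)+\gamma.$$
At $t=t_0+\rho x$ with $|x|\le46\Delta$, both $\underline F$ and $\overline F$ are therefore within $4\Delta$ of $1-\alpha+x$. So $G\le10\Delta$ and $|M-q-x|\le5\Delta$.

The condition defining $t_2$ thus holds at $x=35\Delta$, and that defining $t_1$ holds at $x=-35\Delta$. Each also holds at the last point of $\mathcal T$ at or before that position. Finally, $M$ is strictly larger at $x=-35\Delta$ than at $x=-46\Delta$, so $\mathcal T$ has a point between them. ∎

**Part (a).** Let $\Delta=60\sqrt{\kappa w/\rho}+\nu/\rho$ and $\Delta_0=(1-\alpha)/(2500\kappa)$. On $\mathcal E$, (10) and $d\le4\kappa\rho$ give $\varepsilon\le6\sqrt{\kappa\rho w}+9w$.

Suppose first that $\Delta>\Delta_0$. Then $\rho\le C(w+\nu)$. At $t=\max_iS_i^+$ we have $M-3G=1-6\gamma\ge q$. So on $\mathcal E$, $t_2\le\kappa\rho+4\varepsilon\le C(w+\nu)$, which suffices.

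Suppose now that $\Delta\le\Delta_0$. Then $w\le\rho$ and $\gamma=2\sqrt{w/N}\le\Delta$, and on $\mathcal E$ we have $4\varepsilon\le\Delta\rho$. So Lemma A.1 applies with $t_0=t^*$. By (7), $F$ is positive at $t^*-\rho(1-\alpha)/(4\kappa)$, so this number is nonnegative. Consequently $t_1\ge1+\varepsilon$ on $\mathcal E$.

Let $F'$ be the empirical cdf of the $|D_i|$ outside the pilot. Put
$$\Gamma=F'-F,\qquad \Omega=\sup_{|t-t^*|\le47\Delta\rho}|\Gamma(t)-\Gamma(t^*)|.$$
By symmetry of $\xi$, $p_i^-(t)=\mathbb P_\xi\big(\big||D_i|+h\xi\big|\le t-1\big)$. Also $\mathbb P_\xi(|h\xi|>\varepsilon)\le n^{-9}$ and $\Delta^2\le C(w+\nu)/\rho$. On $\mathcal E$, (7) therefore gives
$$\begin{aligned}F^-(t^\circ)&\ge\mathbb E_\xi\big[F'(t^\circ-1-h\xi)\,\mathbf 1\{|h\xi|\le\varepsilon\}\big]\\&\ge1-\alpha+\frac{t^\circ-t^*}\rho+\Gamma(t^*)-\Omega-C\,\frac{w+\nu}\rho.\end{aligned}$$
On the other hand, (12) and (13) give $\mathbb E[F^-(t^\circ)\mid\mathcal G]\le q+\eta+2^{-K}$ on $\mathcal E$. Since $\mathbb E\Gamma(t^*)=0$, $\mathbb P(\mathcal E^c)\le n^{-2}$ and $\rho/n\le w$, we get
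$$\mathbb E[(t^\circ-t^*)\mathbf 1_{\mathcal E}]\le C(w+\nu)+\rho\,\mathbb E\Omega.$$

It remains to bound $\mathbb E\Omega$. We have $\Gamma=-\frac{n_0}{N-n_0}(F_0-F)$, where $F_0$ is the empirical cdf of the $|D_i|$ in the pilot. By (T1), we may suppose that the pilot is drawn with replacement. The interval $(t^*-47\Delta\rho,t^*+47\Delta\rho]$ has $F$-mass $p\le C\Delta$. Condition on the number $Z$ of draws in it and apply the DKW inequality. The expected supremum of the increments of $F_0-F$ on this interval is then at most
$$\mathbb E|Z/n_0-p|+C\,\mathbb E\sqrt Z/n_0\le C\sqrt{\Delta/n}.$$
Using $\rho\le N$ and $n\le N$, we conclude that
$$\rho\,\mathbb E\Omega\le C\frac\rho N\sqrt{n\Delta}\le C\big(\sqrt n\,(w/N)^{1/4}+\sqrt\nu\big)\le C(r_{n,m}+\nu).$$

**Part (b).** Let $g$ be the copula density, extended by zero, and let $\Psi(z)=\mathbb P(U-V\le z)$. The derivative $\Psi'(z)=\int g(v+z,v)\,dv$ is Lipschitz, and $f=\Psi'(z^*)+\Psi'(-z^*)>0$.

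Apply the DKW inequality to $U$, $V$ and $|U-V|$. With probability $1-O(1/n)$, the function $F(N\,\cdot)$ is uniformly within $C\gamma$ of the cdf of $|U-V|$. By (10), $h\le\varepsilon\le CN\gamma$ on $\mathcal E$. Lemma A.1 with $t_0=Nz^*$, $\rho=N/f$ and $\Delta=C\gamma$ shows that
$$\mathcal E'=\{|\hat t-Nz^*|\le CN\gamma,\ h\le CN\gamma\}$$
has probability $1-O(1/n)$. For the residual score, $(\hat t,h)$ depends only on the calibration items and the auxiliary draws. It is thus independent of $(U_j,V_j,\xi)$.

Let $e_U,e_V$ be the empirical cdfs minus the true cdfs, computed on the $N-1$ items other than $j$. Then
$$D_j/(N-1)=U_j+e_U(U_j)-V_j-e_V(V_j).$$
Let $\Psi_N$ be the cdf of this variable given the other items. Put
$$e_*=\|e_U\|_\infty+\|e_V\|_\infty,\qquad\varpi=\sup_{|u-u'|\le e_*}|e_U(u)-e_U(u')|.$$
By DKW, $\mathbb Ee_*^2\le C/N$, and $e_*\le C\sqrt{\log N/N}$ with probability $1-O(1/N)$. Apply (T2) with $x=3\log N$ to all intervals whose endpoints are multiples of $1/N$. This gives $\mathbb E\varpi\le CN^{-3/4}\log N$.

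Fix $v,z$ and let $u_0=v+z+e_V(v)-e_U(v+z)$. The conditions $u+e_U(u)-v-e_V(v)\le z$ and $u\le u_0$ agree when $|u-v-z|>e_*$. Otherwise they agree unless $|u-u_0|\le\varpi$. Integrating $g$, we obtain, uniformly in $z$,
$$\Psi_N(z)=\Psi(z)+\Lambda(z)+O(\varpi+e_*^2),$$
$$\Lambda(z)=\int g(v+z,v)e_V(v)\,dv-\int g(u,u-z)e_U(u)\,du.$$
The values of $v$ for which $v+z$ is within $e_*$ of $0$ or $1$ contribute $O(e_*^2)$. Note that $\mathbb E\Lambda(z)=0$ and $|\Lambda(z)-\Lambda(z')|\le Ce_*|z-z'|$.

On $\mathcal E'$, put $x=(\hat t-1)/(N-1)-z^*$ and $y=h\xi/(N-1)$. Given everything except item $j$, the coverage of $\widehat{\mathcal C}^\circ_j$ is at least $\Psi_N(z^*+x-y)-\Psi_N(-z^*-x-y)$. This equals
$$1-\alpha+fx-\big(\Psi'(z^*)-\Psi'(-z^*)\big)y+\Lambda(z^*)-\Lambda(-z^*)+O(x^2+y^2+e_*^2+\varpi).$$
Take expectations on $\mathcal E'$. The term in $y$ vanishes, and the terms in $\Lambda$ contribute $O(1/n)$. The upper bound in (5) then gives
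$$f\,\mathbb E[x\mathbf 1_{\mathcal E'}]\le C(\gamma^2+N^{-3/4}\log N).$$
Multiplying by $N$ proves (b). ∎

### A.5 Proof of Proposition 3.5

For $0\le k<N$, let $R_i^{(k)}\in[N]$ equal $R_i+k$ modulo $N$. The data $(X_i,R_i^{(k)})_i$ satisfy Assumption 3.1. They give the same observations as the original data unless some calibration item has $R_i>N-k$, which has probability at most $nk/N$.

Hence the set computed from the original data contains $R_j^{(k)}$ with probability at least $1-\alpha-nk/N$. The ranks $R_j^{(k)}$ are distinct, so
$$\mathbb E|\widehat{\mathcal C}_j|\ge\sum_{k=0}^{N-1}\Big(1-\alpha-\frac{nk}N\Big)_+\ge\int_0^N\Big(1-\alpha-\frac{nx}N\Big)_+dx=\frac{(1-\alpha)^2N}{2n}.\qquad∎$$

### A.6 Proof of Proposition 4.2

For $i\in I=[n]\cup\{j\}$, let $a_i^I,b_i^I$ be the counts within $I$. Let $S_i'$ be the maximum of $s_i$ on
$$J_i=\widehat R_i+\big[\chi^-(a_i^I)-\chi^+(b_i^I),\ \chi^+(a_i^I)-\chi^-(b_i^I)\big].$$
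By (T2) and (2), $R_j\in J_j$ with probability at least $1-\delta$, and then $s_j(R_j)\le S_j'$.

The $(S'_i)_{i\in I}$ are exchangeable. So $S_j'$ is at most the $k$-th smallest of $S'_1,\dots,S_n',+\infty$ with probability at least $1-\alpha+\delta$.

For $i\le n$, adding item $j$ raises each count by at most one. Hence $J_i\subset[R_i^-,R_i^+]$ and $S_i'\le S_i$. A union bound concludes. ∎

### A.7 Proof of Proposition 5.1

**(a)** The mass function $\mu_r(x)=\binom{x-1}{r-1}\binom{N-x}{n-r}/\binom Nn$ is log-concave, with variance
$$v_r=\frac{r(n+1-r)(N+1)m}{(n+1)^2(n+2)}.$$
A log-concave law on $\mathbb Z$ with variance $v$ has atoms of mass at most $2/\sqrt{1+4v}\le v^{-1/2}$ (Bobkov et al., 2022).

Call $r$ *central* if $\min(r,n+1-r)\ge(1-\alpha)(n+1)/4$. At most $(1-\alpha)(n+1)/2$ indices are not central. Let $\sigma$ be the smallest $\sqrt{v_r}$ over central $r$. Then $\sigma\ge c_\alpha'\sqrt{mN/n}$ for some $c'_\alpha>0$.

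For TCPR, the envelope at a central index has $\mu_r$-mass at least $1-\alpha$. It thus contains at least $(1-\alpha)\sigma$ integers, so $2S_i+1\ge(1-\alpha)\sigma$. One of the $k$ smallest $S_i$ has a central index, which proves the claim.

For DCR, the claim follows from $1-\alpha\le F_{\rm mix}(t)\le\frac34(1-\alpha)+(2t+1)/\sigma$.

**(b)** Let $Z=\max_{i\le n}|R_i-(N+1)R_i^c/n|$. Then $S_i\ge|D_i|+W-Z$, and so $S_{(k)}\ge|D|_{(k)}+W-Z$.

Up to $O(N/n)$, $Z$ is $m$ times the two-sample Kolmogorov–Smirnov statistic. Thus $Z/\sqrt{mN/n}$ converges to the Kolmogorov law, and its second moment is bounded by (T1). This law has mean below $0.87$ and $0.9$-quantile above $1.22$. Since $\mathbb P(Z\le W)\ge0.9$, we get $W-\mathbb EZ\ge\frac13\sqrt{mN/n}$ for large $n$.

Finally, $\mathbb EF(|D|_{(k)})\ge k/(n+1)\ge1-\alpha$, and $F(t)\le(t+1)/\rho$ for $t\ge0$. Hence $\mathbb E|D|_{(k)}\ge(1-\alpha)\rho-1\ge t^*-2$. ∎

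### A.8 Proof of Proposition 5.2

Let the $Y_i$ be i.i.d. uniform, with ranks $R_i$. Independently, let the $\sigma_i$ be i.i.d., equal to $\pm1$ with probability $\beta/2$ each and to $0$ otherwise. Put $X_i=(Y_i,\sigma_i)$ and $L=\lceil Nn^{-1/4}\rceil$.

The algorithm computes $R_i$ from the multiset of features. It outputs $R_i+\sigma_iL$ if $L<R_i\le N-L$, and $R_i$ otherwise. The true score of a test item is then $0$ or $L$, the latter with probability tending to $\beta$.

Given $R_i^c$, the variables $R_i$ and $R_i^*$ are i.i.d., with variance at most $N^2/n$ and atoms of mass at most $n/N=1/n$. By Chebyshev's inequality, the event
$$\{0<|R_i^*-R_i|<L,\quad L<R_i\le N-L\}$$
has probability tending to one. On this event, the imputed score is at most $L-1$ exactly when $\sigma_i\in\{0,\operatorname{sign}(R_i^*-R_i)\}$.

The $\sigma_i$ are independent of $(R,R^*)$. So the proportion of imputed scores that are at most $L-1$ converges in $L^1$ to $1-\beta/2$. So does its conditional expectation $F_{\rm mix}(L-1)$.

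Since $1-\beta/2>1-\alpha$, both thresholds lie in $[0,L-1]$ with probability tending to one. The test item is then covered exactly when its true score is $0$, so the coverage tends to $1-\beta$. ∎
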